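# Very Like a Whale: The Price of Hiding Epistemic Uncertainty from Iterative Prompting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbasi Yadkori et al. (2024) measure the epistemic uncertainty of a language model by feeding it its own answers and computing the mutual information among them. We ask whether a model that learns from its context almost as well as a Bayesian learner must receive a large score. If the model's cumulative log-loss after $t$ responses exceeds the learner's by at most $r_t$, we show that its score on $n$ responses is asymptotically at least $\mathcal E\sum_{t\le n}e^{-r_t}$. Here $\mathcal E$ is the learner's epistemic uncertainty. The bound is attained, so the score can be kept bounded for $(1+o(1))\ln n$ extra nats, and no less. For models that ignore the order of the responses, the price depends on the number of possible answers. To leading order it is $4\ln n$ for two answers and $\ln n$ for three or more. We also determine the price of every polynomial growth rate of the score, and show that a softmax attention head without positional information cannot hide at any logarithmic price.

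## 1 Introduction

> *Hamlet.* Methinks it is like a weasel.
> *Polonius.* It is backed like a weasel.
> *Hamlet.* Or like a whale?
> *Polonius.* Very like a whale.
>
> — W. Shakespeare, *Hamlet*, III.2

Polonius accepts whatever he is told about a cloud. Could we have discovered this by only reading his own words back to him?

Abbasi Yadkori et al. (2024) question language models in both ways. First they plant an answer in the prompt many times, and observe that an uncertain model adopts it. Then they build a hallucination score from a different experiment, in which the prompt is filled with the model's own samples. The score $I_n$ is the mutual information among $n$ answers generated in this way. They prove that it bounds the divergence from the ground truth from below, and suggest that longer chains expose more of the model's dependence on its context.

The score sees only the contexts that the model itself is likely to produce. This raises a question: *how well can a model learn from answers supplied by others while its own answers look independent?*

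For an exactly Bayesian model the score grows linearly, with slope equal to the usual Bayesian measure of epistemic uncertainty. Language models are not exactly Bayesian (Falck et al., 2024), although their log-loss can be competitive with that of a Bayesian learner (Chlon et al., 2025). To our knowledge, no lower bound on the score was known under a log-loss assumption alone. Pinsker's inequality compares the two models only while their cumulative losses differ by a small constant.

**Contributions.** Call the extra cumulative loss $r_n$ the *lag* of the model.

*(i)* For every prior, we prove a Kraft-type inequality between the score and the lag, with the optimal constant (Section 3). A nondecreasing lag allowance $\rho_t$ is compatible with a bounded score exactly when $\sum_t e^{-\rho_t}<\infty$.

*(ii)* The attention head analyzed by Abbasi Yadkori et al. is *order-blind*: it sees only how often each answer occurs. With two answers, an order-blind model with score $O(n^\gamma)$ needs lag $(1+\sqrt{1-\gamma})^2\ln n$ to leading order, and this suffices (Section 4.1).

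*(iii)* With three or more answers, order-blindness costs nothing to leading order (Section 4.2).

*(iv)* If an order-blind model is also a Lipschitz function of the answer frequencies, even a lag of $O(n/\ln^3n)$ forces a linear score (Section 5).

The table gives the optimal coefficient of $\ln n$ in the lag behind the add-$\frac12$ learner.

| Class of models | Score $O(n^\gamma)$, $0\le\gamma<1$ | Bounded score |
|---|---|---|
| All | $1-\gamma$ | $1$ |
| Order-blind, two answers | $(1+\sqrt{1-\gamma})^2$ | $4$ |
| Order-blind, three or more answers | $1-\gamma$ | $1$ |
| Order-blind and Lipschitz | $\infty$ | $\infty$ |

**Notation.** We write $H$ for entropy, $h_2$ for binary entropy and $D$ for Kullback–Leibler divergence, all in nats. The law of $n$ independent draws from $\theta$ is $\theta^n$. A sequence of answers has a count vector $v$ with total $|v|$, and $e_y$ is the $y$th unit vector.

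## 2 Preliminaries

**Models and the score.** Fix a query with possible answers $\{0,\dots,K-1\}$, where $K\ge2$. The answers may be semantic classes. A *model* gives a distribution $Q(\cdot\mid y_1,\dots,y_t)$ for each list of responses placed in the prompt. Its pseudo joint distribution and its *score* are
$$\widetilde Q_n(y_1,\dots,y_n)=\prod_{t=1}^nQ(y_t\mid y_1,\dots,y_{t-1}),\qquad I_n=\sum_{t=1}^nH(Y_t)-H(Y_1,\dots,Y_n),$$
where $(Y_1,\dots,Y_n)\sim\widetilde Q_n$. Thus $I_n$ is the divergence of $\widetilde Q_n$ from the product of its marginals. It is nondecreasing in $n$, and $I_n\le D(\widetilde Q_n\|\theta^n)$ for every $\theta$ (Abbasi Yadkori et al., 2024, Theorem 4.5).

**Learning in context.** Suppose the responses in the prompt are independent draws from a ground truth $\theta$. The cumulative excess log-loss of the model is then $D(\theta^n\|\widetilde Q_n)$. Our benchmark is the Bayesian learner with a prior $w$ on $\theta$. Its joint distribution and its epistemic uncertainty (Houlsby et al., 2011) are
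$$B_n=\int\theta^n\,dw(\theta),\qquad \mathcal E=\int D(\theta\|\bar\theta)\,dw(\theta),\qquad\text{where }\bar\theta=\int\theta\,dw(\theta).$$
We have $\mathcal E>0$ unless $w$ is a point mass.

**Definition 2.1 (Lag).** The lag of $Q$ behind $B$ is
$$r_n=\sup_{\theta\in\operatorname{supp}w}\big\{D(\theta^n\|\widetilde Q_n)-D(\theta^n\|B_n)\big\}=\sup_{\theta\in\operatorname{supp}w}\mathbb E_{\theta^n}\ln\frac{B_n}{\widetilde Q_n}.$$

Averaging over $w$ shows that $r_n\ge0$.

**The attention head.** In the idealized head of Abbasi Yadkori et al. (2024, Section 3.1), let the query have unnormalized weight $a>0$ and value $p$, the in-weight answer distribution. Let each copy of answer $y$ have weight $a_y>0$ and value $e_y$. The output is
$$Q(\cdot\mid v)=\frac{ap+\sum_ya_yv_ye_y}{a+\sum_ya_yv_y}.\tag{1}$$
For uniform $p$, $a=K/2$ and $a_y=1$, this is the add-$\frac12$ rule
$$b(y\mid v)=\frac{v_y+1/2}{|v|+K/2},$$
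which is the Bayesian learner with the Dirichlet$(\frac12,\dots,\frac12)$ prior. It satisfies
$$D(\theta^n\|B_n)\le\tfrac{K-1}2\ln n+O(1)\tag{2}$$
uniformly in $\theta$, and the leading term is minimax optimal. Equality holds in (2) uniformly on compact sets of interior $\theta$ (Krichevsky and Trofimov, 1981; Clarke and Barron, 1994).

## 3 A Kraft inequality for the score

In this section both the model and the prior are arbitrary. The following theorem is proved in Appendix B.

**Theorem 3.1.** *Let $w$ be any prior.*

*(a) For every $\eta>0$ there is a constant $C=C(w,\eta)$ such that, for every model and every $n$,*
$$I_n\ge(\mathcal E-\eta)\sum_{t=1}^ne^{-r_t}-C.$$

*(b) For every nondecreasing sequence $\rho_t\ge0$ there is a model such that, for every $n$,*
$$\widetilde Q_n\ge e^{-\rho_n}B_n\quad\text{pointwise},\qquad I_n=D(\widetilde Q_n\|\bar\theta^n)\le\mathcal E\sum_{t=1}^ne^{-\rho_t}.$$

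**Corollary 3.2.** *Let $\mathcal E>0$ and let $\rho_t\ge0$ be nondecreasing. A model with bounded score and $r_t\le\rho_t$ for all $t$ exists if and only if $\sum_te^{-\rho_t}<\infty$. If the series diverges, the least score of a model with $r_t\le\rho_t$ for all $t$ is $(1+o(1))\,\mathcal E\sum_{t\le n}e^{-\rho_t}$.*

Each nat of lag therefore divides the best possible score by $e$. For $\varepsilon\in(0,1]$, a lag of
$$\ln n+2\ln\ln(n+2)+\ln(1/\varepsilon)+O(1)$$
keeps the score below $\varepsilon$ at all lengths simultaneously. No other statistic of the sampled answers does much better than the score on this model. By Pinsker's inequality, $k$ independent transcripts of any length are within total variation $\sqrt{k\varepsilon/2}$ of those of a model that ignores its context.

The model in (b) knows no more than the Bayesian learner, since its first answer has the same law $\bar\theta$. It is also easily persuaded. Take the add-$\frac12$ benchmark and let $\theta$ be the point mass at $y$. Then (2) gives
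$$\sum_{t<n}\ln\frac1{Q(y\mid\underbrace{y,\dots,y}_{t})}\le r_n+\tfrac{K-1}2\ln n+O(1).$$
So the model gives any planted answer probability at least $1/2$ at all but $O(\ln(n/\varepsilon))$ of the first $n$ repetition counts. The repetition experiment detects a dependence that the score misses at every length.

## 4 Models that ignore the order of responses

The model behind Theorem 3.1(b) imitates the learner until a random time and then returns to $\bar\theta$. To infer whether that time has passed, it compares recent responses with old ones. The head (1) cannot make such a comparison.

**Definition 4.1.** A model is *order-blind* if $Q(\cdot\mid y_1,\dots,y_t)$ depends only on the count vector of $y_1,\dots,y_t$.

From now on $B$ is the add-$\frac12$ learner, $\gamma\in[0,1)$ is fixed, and $c=1-\gamma$. The *price* for a class of models is the infimum of $\limsup_n r_n/\ln n$ over its members with $I_n=O(n^\gamma)$. By Theorem 3.1, the price for the class of all models is $c$.

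### 4.1 Two answers

**Theorem 4.2.** *Let $K=2$ and let $P$ be the uniform distribution.*

*(a) For every $\varepsilon\in(0,1]$ there is an order-blind model with $I_n\le D(\widetilde Q_n\|P^n)\le\varepsilon n^\gamma$ for all $n$, such that on every sequence of length $n\ge3$,*
$$\ln\frac{B_n}{\widetilde Q_n}\le(1+\sqrt c)^2\ln n+\ln\frac1\varepsilon+O(\ln\ln n).$$

*(b) Every order-blind model with $I_n=O(n^\gamma)$ satisfies*
$$\limsup_{n\to\infty}\frac{r_n}{\ln n}\ge(1+\sqrt c)^2.$$

The proof is given in Appendix C. The idea is as follows. To keep its score low, the model must from time to time steer its stray transcripts back toward a common frequency. With two answers the counts move in a plane, so a steered transcript must meet the paths of the genuine data that it passes. At a meeting point an order-blind model cannot tell the two apart. Each correction made near time $t$ then costs about $\ln t$ nats on genuine data.

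Frequent corrections are therefore expensive. Rare corrections are expensive too, since each must remove enough probability to last until the next. If corrections occur at times $t_j$ with $t_{j+1}=t_j^\beta$, the two costs add up to $\big(\frac\beta{\beta-1}+c\beta\big)\ln t_j$. The minimum of this coefficient over $\beta>1$ is $(1+\sqrt c)^2$.

**Remark 4.3.** For a true-or-false query, consider the best coefficient of $\ln n$ in the worst-case excess loss $\sup_\theta D(\theta^n\|\widetilde Q_n)$. It is $1/2$ without constraints, $3/2$ with a bounded score, and $9/2$ with a bounded score and order-blindness. The upper bounds follow from (2). The lower bounds use only success probabilities in $[1/4,3/4]$, where (2) is an equality. In Theorem 3.1(a), take $w$ uniform on that interval.

### 4.2 Three or more answers

With a third answer, paths of counts can pass each other without meeting. A model can then reserve a sparse set of count vectors, which genuine data rarely visit, to record that it has stopped learning.

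**Theorem 4.4.** *Let $K\ge3$. For every $\eta>0$ there is an order-blind model with $I_n=O(n^\gamma)$ and $r_n\le(c+\eta)\ln n+O(1)$. Hence the price for order-blind models is $c$.*

The proof is given in Appendix D. When prompted with its own answers, this model eventually repeats one answer forever. Its lag bound holds for all ground truths, including those supported on two answers. This is consistent with Theorem 4.2 because the model may itself use the third answer.

## 5 Stable attention cannot hide

The models of Section 4 can change their prediction abruptly when a single response changes. We now show that some irregularity of this kind is necessary.

Call an order-blind model *stable* if there is an $L$ such that, in Euclidean norm,
$$\|Q(\cdot\mid v)-Q(\cdot\mid v')\|\le L\|v-v'\|/t\qquad\text{whenever }|v|=|v'|=t\ge1.$$
The head (1) is stable, because its denominator is at least $t\min_ya_y$. So is any model obtained by applying a Lipschitz map to finitely many such heads.

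**Theorem 5.1.** *If a stable model satisfies $\sum_k\sqrt{r_{2^k}/2^k}<\infty$, then $\liminf_nI_n/n>0$.*

The proof is given in Appendix B. For these models, learning in context does force the score to grow linearly with the length of the chain.

## 6 Conclusions

We determined how much in-context learning a model must give up to obtain a small mutual information score. For general models the answer is a Kraft inequality whose constant is the Bayesian epistemic uncertainty. For order-blind models the price is higher exactly when there are two answers.

Our constructions show what the score can guarantee. We do not claim that trained language models behave like them. We have also not determined whether Theorem 4.4 holds for individual sequences rather than in expectation, or whether the condition in Theorem 5.1 is sharp.

## A Related work

### A.1 Uncertainty from several responses

Ahdritz et al. (2024a) also use copying from the context as a sign of epistemic uncertainty. Johnson et al. (2024) and Ahdritz et al. (2024b) obtain guarantees from joint predictions under calibration assumptions. Ye and Namkoong (2024) relate autoregressive generation to epistemic uncertainty through exchangeability. Theorem 3.1 assumes neither calibration nor exchangeability. It recovers the Bayesian slope $\mathcal E$ when the lag is zero.

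### A.2 Order-blindness and exchangeability

Order-blindness is weaker than exchangeability (Fortini et al., 2000). Mittal et al. (2025) point out this gap for transformer architectures, under the name conditional permutation invariance. Our results quantify it: an exchangeable model with finite lag has a linear score, whereas an order-blind one can have a bounded score. Self-prompted order-blind models are time-dependent versions of the urns of Hill et al. (1980). The Grönwall argument for Theorem 5.1 is standard in stochastic approximation (Benaïm, 1999).

### A.3 Universal coding and online algorithms

The principle that a good predictor must put mass on the typical set of each source goes back at least to Rissanen (1984). Mixing over a switching time, as in Theorem 3.1(b), is also a known device (van Erven et al., 2012).

Even-Dar et al. (2008) study regret against one favored strategy. Under log-loss, keeping $D(P^n\|\widetilde Q_n)$ bounded costs only a constant, since one can mix $P^n$ with $B_n$. That mixture still has a linear score, because the score involves the divergence in the opposite direction.

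The last step in the proof of Theorem 4.2(b) adapts the lower bound for online bidding, whose optimal deterministic ratio is 4 (Chrobak et al., 2008).

## B Omitted proofs

We use three elementary facts throughout. First, data processing gives, for any event $F$,
$$D(\mu\|\nu)\ge\mu(F)\ln\frac1{\nu(F)}-h_2(\mu(F)).\tag{3}$$
Second, let $w'$ be a probability measure with $w\ge\alpha w'$, and let $M_n=\int\theta^n\,dw'$. Since $B_n\ge\alpha M_n$, averaging Definition 2.1 over $w'$ gives
$$D(M_n\|\widetilde Q_n)\le r_n+\ln(1/\alpha).\tag{4}$$
Third, let $X_n$ be the frequency of answer 1 among the first $n$ answers. Let $F$ be either of the events $\{\pm(X_n-\mathbb E_{\widetilde Q}X_n)\ge\delta\}$. By Hoeffding's inequality, $F$ has probability at most $e^{-2\delta^2n}$ under the product of the marginals of $\widetilde Q_n$. So (3) gives
$$\widetilde Q(F)\le\frac{I_n+\ln2}{2\delta^2n}.\tag{5}$$

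### B.1 Proof of Theorem 3.1

*Part (b).* Draw $\theta\sim w$ and an independent $\tau\in\{0,1,\dots,\infty\}$ with $\Pr(\tau\ge t)=e^{-\rho_t}$ for $t\ge1$. Given these, draw the answers independently, from $\theta$ up to time $\tau$ and from $\bar\theta$ afterwards. Let $Q$ consist of the conditional distributions of this process.

The event $\{\tau\ge n\}$ gives $\widetilde Q_n\ge e^{-\rho_n}B_n$. Every marginal is $\bar\theta$, so by convexity
$$I_n=D(\widetilde Q_n\|\bar\theta^n)\le\mathbb E\big[\min(\tau,n)\,D(\theta\|\bar\theta)\big]=\mathcal E\sum_{t\le n}e^{-\rho_t}.$$

*Part (a).* We may assume $0<2\eta<\min(1,\mathcal E)$. Choose disjoint compact sets $A_1,\dots,A_k$ of masses $w_i=w(A_i)>0$, with disjoint closed $\delta$-neighborhoods $N_i$ in the simplex (in the maximum norm), such that
$$\sum_iw_iD(\nu_i\|q)\ge\mathcal E-\eta\qquad\text{for all }\nu_i\in N_i\text{ and all distributions }q.\tag{6}$$
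To do so, partition the simplex into small cells and take compact subsets that carry nearly all the mass. The minimum of the left side over $q$ is $(\sum_iw_i)H(\bar\nu)-\sum_iw_iH(\nu_i)$, where $\bar\nu$ is the weighted mean of the $\nu_i$. This is close to $\mathcal E$ by uniform continuity of $H$.

Fix $t$, put $m=m_t=\lceil\sqrt t\rceil$, and let $\hat\theta$ be the empirical distribution of $Y_{t-m+1},\dots,Y_t$. Under the mixture with prior $w(\cdot\mid A_i)$, the event $\{\hat\theta\in N_i\}$ has probability at least $1-\beta_t$, where $\beta_t=2Ke^{-2\delta^2m}$. For large $t$, (3) and (4) give
$$(1-\beta_t)\ln\frac1{\widetilde Q(\hat\theta\in N_i)}\le r_t+\ln\frac1{w_i}+h_2(\beta_t).$$
Hence there is a $t_0=t_0(w,\eta)$ such that
$$\widetilde Q(\hat\theta\in N_i)\ge(1-\eta)w_ie^{-r_t}\qquad\text{if }t\ge t_0\text{ and }r_t\le2\ln t.\tag{7}$$

Let $\mu$ be the law of these $m$ answers under $\widetilde Q$. Let $\mu^\otimes$ be the product of its marginals and $\bar q$ their average. Conditioning reduces entropy, so $I_t-I_{t-m}\ge D(\mu\|\mu^\otimes)$.

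For any possible value $\nu$ of $\hat\theta$, the AM–GM inequality gives $\mathbb E_{\mu^\otimes}\prod_s\nu(Y_s)/\bar q(Y_s)\le1$, where $s$ runs over the block. Thus $\mu^\otimes(\hat\theta=\nu)\le e^{-mD(\nu\|\bar q)}$. Setting $g=m\big(D(\hat\theta\|\bar q)-\eta\big)_+$, we obtain
$$\mathbb E_{\mu^\otimes}e^g\le1+(m+1)^Ke^{-\eta m}.$$
The Donsker–Varadhan inequality $D(\mu\|\mu^\otimes)\ge\mathbb E_\mu g-\ln\mathbb E_{\mu^\otimes}e^g$, together with (6) and (7), now gives
$$\frac{I_t-I_{t-m_t}}{m_t}\ge(1-\eta)(\mathcal E-2\eta)e^{-r_t}-\frac{1+\ln K}{t^2}\tag{8}$$
after enlarging $t_0$. If $r_t>2\ln t$, the right side is negative. So (8) holds for all $t\ge t_0$.

Sum (8) over $t_0\le t\le n$. On the left, the nonnegative increment $I_s-I_{s-1}$ receives weight at most $\sum 1/m_t$, summed over those $t\ge t_0$ with $t-m_t<s\le t$. If $t'$ is the largest such $t$, there are at most $m_{t'}$ terms, each at most $1/m_{t'-m_{t'}}$. So the weight is at most $1+\eta$ when $t_0$ is large, and the left side is at most $(1+\eta)I_n$. The omitted terms $e^{-r_t}$ with $t<t_0$ are each at most 1. Rescaling $\eta$ completes the proof. ∎

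### B.2 Proof of Theorem 5.1

Put $R_n=\sup_\theta D(\theta^n\|\widetilde Q_n)$. By (2), $\sum_k\sqrt{R_{2^k}/2^k}<\infty$. Write $\hat\theta_t$ for the empirical distribution of the first $t$ self-generated answers, and $q_t(\hat\theta_t)$ for the next prediction.

Let $T$ be a power of two. Condition on the first $T$ answers and put $\theta=\hat\theta_T$. Let $\theta'_t$ be the empirical distribution of $t$ fresh independent draws from $\theta$. Stability gives
$$\|q_t(\hat\theta_t)-\theta\|\le L\|\hat\theta_t-\theta\|+L\,\mathbb E\|\theta'_t-\theta\|+\mathbb E\|q_t(\theta'_t)-\theta\|.$$
For $T\le t<2T$, the second term is at most $L/\sqrt T$. The third terms sum to at most $\sqrt{2TR_{2T}}$, by Pinsker's inequality, Cauchy–Schwarz and the chain rule.

For $T\le t\le2T$, the vector $t(\hat\theta_t-\theta)$ equals $\sum_{s=T}^{t-1}(q_s(\hat\theta_s)-\theta)$ plus a martingale with second moment at most $T$. So the conditional expectation $x_t$ of $\|\hat\theta_t-\theta\|$ satisfies
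$$x_t\le\frac LT\sum_{s=T}^{t-1}x_s+\zeta_T,\qquad\zeta_T=\frac{L+1}{\sqrt T}+\sqrt{\frac{2R_{2T}}T}.$$
Grönwall's inequality gives $x_t\le e^L\zeta_T$. These bounds are summable over powers of two. We can therefore fix $T$ so that $\mathbb E[\|\hat\theta_n-\hat\theta_T\|\mid Y_1,\dots,Y_T]\le1/8$ for all $n\ge T$.

Since $R_T<\infty$, the all-0 and all-1 sequences of length $T$ have probability at least some $\alpha>0$. By Markov's inequality, each of the events $\{X_n\le1/4\}$ and $\{X_n\ge3/4\}$ has probability at least $\alpha/2$. One of them lies at distance at least $1/4$ from $\mathbb EX_n$. So (5) gives $I_n\ge\alpha n/16-\ln2$. ∎

## C Order-blind models with two answers

### C.1 Proof of Theorem 4.2(a)

**The model.** Put
$$\beta=1+\frac1{\sqrt c},\qquad m_j=\lceil\exp(\beta^j)\rceil\ \ (j\ge1),\qquad\varepsilon_j=\frac\varepsilon{12}\,8^{-j}m_{j+1}^{-c}\ \ (j\ge0).$$
For a sequence of length $n$ with counts $v$, let $Z(v)=B_n/P^n$, and put $W_j=1+\varepsilon_jZ$. We have $Z(v+e_y)=2b(y\mid v)Z(v)$. So one step at most doubles $Z$, and adding the less frequent answer decreases it. Also $Z(m,m)\le1$, since $\theta^m(1-\theta)^m\le4^{-m}$.

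Divide the count vectors as follows.

- *Gate* $j\ge1$ consists of the $v$ with $\max(v_0,v_1)=m_j$ and $v_0\ne v_1$.
- *Zone* $0$ consists of the $v$ with $\max(v_0,v_1)<m_1$.
- *Zone* $j\ge1$ consists of $(m_j,m_j)$ and the $v$ with $m_j<\max(v_0,v_1)<m_{j+1}$.

Every path visits zone 0, gate 1, zone 1, gate 2, and so on. In zone $j$, set
$$Q(y\mid v)=\frac{W_j(v+e_y)}{2W_j(v)}.$$
On gate $j+1$, give the more frequent answer the probability
$$\lambda(v)=\frac{W_{j+1}(v)}{2\,(1+m_{j+1}\varepsilon_jZ(v))}\le\frac12.$$
That answer leaves the gate. The other answer moves along the gate toward $(m_{j+1},m_{j+1})$, which decreases $Z$ and hence increases $\lambda$.

**The lag.** Let $\alpha_j=\frac12\prod_{i=1}^j(2m_i)^{-1}$. We claim that every sequence whose counts $v$ lie in zone $j$ or on gate $j+1$ satisfies
$$2^n\widetilde Q_n\ge\alpha_jW_j(v).$$
This holds for the empty sequence. A step from zone $j$ preserves the ratio of the two sides. A step along the gate does not decrease the left side and does not increase $W_j$. If it reaches the diagonal, we use $\alpha_jW_j\ge\alpha_{j+1}W_{j+1}$. Finally, leaving the gate by the more frequent answer $y$ multiplies the left side by
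$$2\lambda(v)\ge\frac{W_{j+1}(v)}{m_{j+1}W_j(v)}\ge\frac{W_{j+1}(v+e_y)}{2m_{j+1}W_j(v)}.$$
This proves the claim. Hence $\widetilde Q_n\ge\alpha_j\varepsilon_jB_n$, and
$$\ln\frac{B_n}{\widetilde Q_n}\le\Big(\frac\beta{\beta-1}+c\beta\Big)\beta^j+\ln\frac1\varepsilon+O(j+1).$$
The bracket equals $(1+\sqrt c)^2$. Either $j=0$ or $m_j\le n$, so $\beta^j\le\ln n$ for $n\ge3$. This gives the stated bound.

**The score.** By the chain rule, $D(\widetilde Q_n\|P^n)$ is the expected sum of the step costs $D(Q(\cdot\mid v)\|P)$. Put $\Phi_j=Z/W_j$, so that
$$\tfrac12\min(Z,1/\varepsilon_j)\le\Phi_j\le Z.$$
In zone $j$ the prediction is $(1-\varepsilon_j\Phi_j)P+\varepsilon_j\Phi_jb$. By convexity a step there costs at most $\varepsilon_j\Phi_j$. Moreover $\Phi_j$ is a martingale in zone $j$, since $Z(v+e_0)+Z(v+e_1)=2Z(v)$. Let $x_j$ be its expectation on entering zone $j$. By optional stopping, $x_j$ is also its expectation on entering gate $j+1$.

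Condition on entering gate $j+1$ at $v$. On entering zone $j+1$, we have $\Phi_{j+1}\le2Z(v)$. We can also bound its expectation by summing over the exits. The diagonal contributes at most 1. Each of the at most $m_{j+1}$ reachable gate vertices $v'$ contributes at most
$$\lambda(v')\cdot2\Phi_{j+1}(v')\le\frac1{m_{j+1}\varepsilon_j}.$$
So this expectation is at most $2\min(Z(v),1/\varepsilon_j)\le4\Phi_j(v)$. Therefore $x_{j+1}\le4x_j$, and $x_j\le4^j$.

Each step on the gate costs at most $1-2\lambda(v)$. The number of these steps is at most $m_{j+1}$, and its expectation is at most $1/\lambda(v)$. Since $1/\lambda(v)-2\le2m_{j+1}\varepsilon_jZ(v)$, the expected cost of the gate is at most $4m_{j+1}\varepsilon_j\Phi_j(v)$.

Up to time $n$, zone $j$ lasts at most $\min(n,2m_{j+1})$ steps, and gate $j+1$ is reached only if $m_{j+1}\le n$. Using $\min(n,m)\le n^\gamma m^c$, we conclude that
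$$D(\widetilde Q_n\|P^n)\le6\sum_{j\ge0}4^j\varepsilon_j\min(n,m_{j+1})\le\varepsilon n^\gamma.\qquad∎$$

### C.2 The cost of a crossing

Let $S_u$ be the number of ones among the first $u$ answers, so that $X_u=S_u/u$. Let $Q$ be an order-blind model that gives every finite sequence positive probability. For an interval $A\subset[1/4,3/4]$, let $M=M^A$ be the mixture of i.i.d. laws whose success probability is uniform on the middle third of $A$.

Under both $M$ and $\widetilde Q$, the process $(S_u)$ is a Markov chain. Define the backward divergence
$$\mathcal D_A(s,t)=\mathbb E_M\ln\frac{M(S_s,\dots,S_{t-1}\mid S_t)}{\widetilde Q(S_s,\dots,S_{t-1}\mid S_t)}\ge0.$$
A path *crosses* $A$ during $[s,t]$ if one of $X_s,X_t$ is at most $\inf A$ and the other is at least $\sup A$.

**Lemma C.1.** *Fix $\lambda>0$ and $\varepsilon\in(0,1/2)$. Suppose that $A$ has length at least $\lambda$, that $2s\le t\le s^3$, and that*
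$$\widetilde Q(\text{the path crosses }A\text{ during }[s,t])\ge s^{-\varepsilon}\,\widetilde Q(X_s\in A).$$
*Then $\mathcal D_A(s,t)\ge(1-2\varepsilon-o(1))\ln s$ as $s\to\infty$, uniformly in $Q$, $A$ and $t$.*

*Proof.* Put $\delta=(\ln s)^{-2}$ and $m=\lceil(\ln s)^6\rceil$. A path is *fast* at $u\in[s,t-m]$ if $|S_{u+m}-S_u-mX_u|>\delta m$. Let $G_u$ be the event that $X_s\in A$ and the path is not fast at any time in $[s,u-m]$. This event is determined by $S_s,\dots,S_u$. Put
$$f(u,x)=\widetilde Q(G_u\mid S_u=x),$$
and call a vertex $(u,x)$ with $s\le u\le t$ *costly* if $f(u,x)\le s^{2\varepsilon-1}$.

*Step 1: a crossing path whose fast vertices are mostly costly.* On any path there are at most $m$ times $u$ at which $G_u$ holds and the path is fast. Indeed, $G_u$ fails from $m$ steps after the first fast time onward. By the Markov property,
$$\mathbb E_{\widetilde Q}\sum_{u\text{ fast}}f(u,S_u)=\sum_u\widetilde Q(G_u,\text{ fast at }u)\le m\,\widetilde Q(X_s\in A).$$
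Conditioning on a crossing, we find a deterministic crossing path $\Gamma$ with $\sum_{u\text{ fast}}f(u,\Gamma_u)\le ms^\varepsilon$. So at most $ms^{1-\varepsilon}$ of its fast vertices are not costly. By symmetry, assume that $\Gamma$ starts above $A$ and ends below it.

*Step 2: an $M$-path meets a costly vertex.* The beta integral gives
$$M(S_u=x)\le\frac3{\lambda u}\qquad\text{for every }x.\tag{9}$$
By Hoeffding's inequality, with $M$-probability at least $1-4te^{-\delta^2m/2}=1-o(1)$, all $X_u$ and all frequencies in windows of length $m$ within $[s,t]$ are within $\delta/2$ of the success probability. Call such paths *typical*. For large $s$ they satisfy $G_t$.

Define deterministic times starting from $u_0=s$. While $u_k\le t-m$, put $u_{k+1}=u_k+1$ if $\Gamma$ is fast at $u_k$, and $u_{k+1}=u_k+m$ otherwise. Let $\Delta_u=S_u-\Gamma_u$. On a typical path, $\Delta$ is negative at time $s$. It is positive at the last $u_k$, which lies within $m$ of $t$. So $\Delta_{u_k}\le0<\Delta_{u_{k+1}}$ for some $k$.

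Suppose that $\Gamma$ is not fast at $u=u_k$. A typical path is not fast there either, so
$$|\Delta_{u+m}-(1+m/u)\Delta_u|\le2\delta m.$$
The change of sign then forces $-2\delta m<\Delta_u\le0$. By (9), the probability that this occurs at any such $u_k$ is at most
$$\frac{9\delta}\lambda\sum_{k:\,u_{k+1}=u_k+m}\frac m{u_k}\le\frac{18\delta}\lambda\ln\frac ts=o(1).$$

If instead $\Gamma$ is fast at $u_k$, then $\Delta_{u_k}=0$, because $\Delta$ changes by at most one per step. Thus with probability $1-o(1)$ the path visits a fast vertex of $\Gamma$. By Step 1 and (9), it visits a fast vertex that is not costly with probability at most $3ms^{-\varepsilon}/\lambda=o(1)$. Hence the event
$$F=G_t\cap\{\text{the path visits a costly vertex}\}$$
has $M(F)=1-o(1)$.

*Step 3: the event $F$ is unlikely for the model run backward.* Let $F_{u,x}$ be the event that $(u,x)$ is the last costly vertex visited. It is determined by $S_u,\dots,S_t$. Since $G_t\subset G_u$, the Markov property gives, for every value of $S_t$,
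$$\widetilde Q(F\mid S_t)\le\sum_{(u,x)\text{ costly}}\widetilde Q(F_{u,x}\mid S_t)\,f(u,x)\le s^{2\varepsilon-1}.$$
Now apply (3) to $M$ and to the law that draws $S_t$ from $M$ and the rest of the path from $\widetilde Q(\cdot\mid S_t)$. On $[s,t]$ their divergence is $\mathcal D_A(s,t)$. ∎

### C.3 Proof of Theorem 4.2(b)

We may assume that the limit superior is finite. Let $\kappa$ be any larger number. Then $r_n\le\kappa\ln n$ for large $n$, so every finite sequence has positive probability.

Fix $\eta\in(0,1)$, an integer $J\ge1$ and $\varepsilon\in(0,1/4)$. For $0\le j\le J$ put
$$a_j=(1+\eta)^j,\qquad t_j=\lceil T^{a_j}\rceil,\qquad\ell_j(A)=\frac{-\ln\widetilde Q(X_{t_j}\in A)}{\ln T}.$$
Below, $o(1)$ refers to $T\to\infty$ with the other parameters fixed.

*Step 1: the budget.* Let $A\subset[1/4,3/4]$ be an interval of length at least a fixed $\lambda>0$, and let $M=M^A$. By (4),
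$$D(M_{t_j}\|\widetilde Q_{t_j})\le\kappa\ln t_j+O(1).$$
Apply the chain rule backward from time $t_j$. Since both processes are Markov, the left side is at least the divergence between the two laws of $S_{t_j}$ plus $\sum_{i<j}\mathcal D_A(t_i,t_{i+1})$. As $M(X_{t_j}\in A)\to1$, inequality (3) gives, uniformly in $A$,
$$\ell_j(A)+\frac1{\ln T}\sum_{i<j}\mathcal D_A(t_i,t_{i+1})\le\kappa a_j+o(1).\tag{10}$$

*Step 2: an interval with little mass, evenly spread.* Divide $[1/4,3/4]$ into $J+2$ equal intervals. One of them has none of the means $\mathbb E_{\widetilde Q}X_{t_j}$ in its interior. Let $A^0$ be its middle third. By (5) and $I_n=O(n^\gamma)$, every $A\subset A^0$ satisfies
$$\ell_j(A)\ge ca_j-o(1).\tag{11}$$

Start with $A=A^0$ and partition it into $2J+1$ equal pieces. If some piece $A'$ has $\ell_j(A')>\ell_j(A)+\varepsilon$ for some $j$, replace $A$ by $A'$ and repeat. Each replacement increases $\sum_j\ell_j(A)$ by more than $\varepsilon$.

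For large $T$ there are fewer than $N=\lceil(1+\kappa\sum_ja_j)/\varepsilon\rceil$ replacements. Otherwise (10) would fail with $\lambda=|A^0|(2J+1)^{-N}$. Let $A$ be the final interval and put $\ell_j=\ell_j(A)$. Its pieces have length at least this $\lambda$, and each piece $A'$ satisfies
$$\ell_j\le\ell_j(A')\le\ell_j+\varepsilon\qquad\text{for all }j.$$

*Step 3: one piece is crossed whenever the mass drops.* Let
$$\mathcal S=\{j<J:\ \ell_{j+1}>\ell_j+2\varepsilon\},$$
and fix $j\in\mathcal S$. At time $t_j$ each piece has mass at least $T^{-\ell_j-\varepsilon}$. At time $t_{j+1}$ the whole of $A$ has mass less than $T^{-\ell_j-2\varepsilon}$. So for large $T$, each piece sends mass at least $\frac13T^{-\ell_j-\varepsilon}$ out of $A$ on one side. Label the piece "left" or "right" accordingly.

Call a piece *crossed* if there is a piece labeled "right" on its left, or a piece labeled "left" on its right. No piece can lie strictly between two uncrossed pieces, since it could carry neither label. So at most two pieces are uncrossed. As there are $2J+1$ pieces, some piece $A^*$ is crossed for every $j\in\mathcal S$.

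For each such $j$, the probability of crossing $A^*$ during $[t_j,t_{j+1}]$ is at least
$$\tfrac13T^{-\ell_j-\varepsilon}\ge t_j^{-2\varepsilon}\,\widetilde Q(X_{t_j}\in A^*).$$
Lemma C.1, applied with $2\varepsilon$, and (10) for $A^*$ now give
$$\ell_j+(1-4\varepsilon)\sum_{i\in\mathcal S,\ i<j}a_i\le\kappa a_j+o(1)\qquad(0\le j\le J).\tag{12}$$

Let $T\to\infty$ and then $\varepsilon\to0$, along subsequences on which $\mathcal S$ is constant and the bounded numbers $\ell_j$ converge. By (11) and (12), the limits satisfy
$$\ell_j\ge ca_j,\qquad\ell_j+\sum_{i\in\mathcal S,\ i<j}a_i\le\kappa a_j,\qquad\ell_{j+1}\le\ell_j\ \text{ for }j\notin\mathcal S,\ j<J.\tag{13}$$

*Step 4: the best schedule.* Let $j_1<\dots<j_q$ be the elements of $\mathcal S$. By (13), a run of $k$ consecutive indices below $J$ and outside $\mathcal S$ has $(1+\eta)^k\le\kappa/c$. Hence $q\to\infty$ as $J\to\infty$.

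Put $x_k=a_{j_k}$ and $\kappa'=(1+\eta)\kappa$. For $k<q$, (13) gives
$$cx_{k+1}\le\ell_{j_{k+1}}\le\ell_{j_k+1}\le\kappa'x_k-(x_1+\dots+x_k).$$
Let $z_k=(x_1+\dots+x_k)/x_k\ge1$. For $k<q$ it follows that $z_k<\kappa'$ and
$$z_{k+1}=1+\frac{z_kx_k}{x_{k+1}}\ge1+\frac{cz_k}{\kappa'-z_k}.$$
With $\kappa^*=(1+\sqrt c)^2$, this rearranges to
$$z_{k+1}-z_k\ge\frac{(z_k-1-\sqrt c)^2+(\kappa^*-\kappa')(z_k-1)}{\kappa'-z_k}.$$
If $\kappa'<\kappa^*$, the right side is bounded below on $[1,\kappa')$ by a positive constant independent of $J$. Then $q$ is bounded, a contradiction. So $(1+\eta)\kappa\ge\kappa^*$. Letting $\eta\to0$ and $\kappa$ decrease to the limit superior completes the proof. ∎

## D Order-blind models with three or more answers

We prove Theorem 4.4 with $3\eta$ in place of $\eta$. We may assume that $\eta<1$, and that $\eta<\gamma$ if $\gamma>0$.

Put $d=K-1\ge2$ and write $v=(v_0,z)$, where $z$ counts the nonzero answers. The add-$\frac12$ rule gives a nonzero answer with probability
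$$g(v)=\frac{|z|+d/2}{|v|+K/2}.$$
It then chooses that answer by the add-$\frac12$ rule on $\{1,\dots,d\}$. Let $B'(z)$ be the probability of a given word with counts $z$ under the latter rule.

### D.1 The model

For $j\ge1$ let $L_j=Lj^4$, where the integer $L$ is so large that $\sum_j3/\sqrt{L_j}\le\eta$. Let $m_j=6L_j2^j$, and let $\varepsilon_j\propto2^{-(c+\eta)j}$ sum to one. Generate a random finite word on $\{1,\dots,d\}$ as follows.

1. Choose $j$ with probability $\varepsilon_j$, and draw $m_j-3L_j$ letters from $B'$.
2. Add $3L_j$ padding letters from $\{1,2\}$. Choose the number of added ones in $[L_j,2L_j)$ so that the total number of ones is a multiple of $L_j$.
3. Permute the $m_j$ letters uniformly at random.

Let $U(z)$ be the probability that this word begins with a given word with counts $z$. It depends only on $z$. Given $j$, the first $2^j$ positions contain no padding with probability at least $1/2$. On that event they have law $B'$, by exchangeability. Hence
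$$U(z)\ge\tfrac12\varepsilon_jB'(z)\qquad\text{if }|z|\le2^j.\tag{14}$$

We have $\sum_yU(z+e_y)\le U(z)$. Call $z$ a *trap* if the inequality is strict, that is, if the complete word can have counts $z$. Every trap satisfies, for some $j$,
$$|z|=m_j,\qquad L_j\text{ divides }z_1,\qquad L_j\le z_1\le m_j-L_j.\tag{15}$$

For $y\ne0$ define
$$Q(y\mid v)=\sigma(v)\,g(v)\,\frac{U(z+e_y)}{U(z)},\qquad\sigma(v)=\begin{cases}\dfrac1{(|v|+1)(|v|+2)}&\text{if }z\text{ is a trap},\\[1ex]1&\text{otherwise.}\end{cases}$$
Answer 0 receives the remaining probability, which is at least $1-g(v)$.

### D.2 The lag

Consider a sequence of length $n$ with final counts $(v_0,z)$ that visits $N$ distinct traps. It leaves each trap at most once, so telescoping gives
$$\frac{\widetilde Q_n}{B_n}\ge\frac{U(z)}{B'(z)}\,(n+1)^{-2N}.$$
By (14) with $j=\max(1,\lceil\log_2n\rceil)$,
$$\ln\frac{B_n}{\widetilde Q_n}\le(c+\eta)\ln n+2N\ln(n+1)+O(1).$$

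It remains to show that $\mathbb EN\le\eta$ under every i.i.d. law. If all answers are 0, then $N=0$. Otherwise the nonzero answers are i.i.d., so the value of $z_1$ when $|z|=m_j$ is binomial with $m_j$ trials. By Stirling's bounds, each $k\in[L_j,m_j-L_j]$ has probability at most
$$\sqrt{\frac{m_j}{2\pi k(m_j-k)}}\le\frac1{\sqrt{L_j}}.$$

Among the multiples of $L_j$ in this range, set aside the nearest one on each side of the mode. By unimodality, each remaining multiple has probability at most the average over the next $L_j$ integers toward the mode. These blocks are disjoint. So (15) holds with probability at most $2/\sqrt{L_j}+1/L_j\le3/\sqrt{L_j}$. Summing over $j$ gives $\mathbb EN\le\eta$, and therefore $r_n\le(c+3\eta)\ln n+O(1)$.

### D.3 The score

Now let the model generate the answers. Once the nonzero counts reach $z$, the probability that a further nonzero answer occurs and equals $y$ is at most $U(z+e_y)/U(z)$. Outside traps, this ratio is the conditional law of the next nonzero answer. In a trap, the bound holds because $\sum_t\frac1{(t+1)(t+2)}\le1$.

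Let $V_n$ be the number of nonzero answers up to time $n$, and let $V=\lim_nV_n$. By induction, the nonzero answers begin with a given word with counts $z$ with probability at most $U(z)$. Summing over words of length $k$ gives
$$\widetilde Q(V\ge k)\le\sum_{j:\,m_j\ge k}\varepsilon_j=O(k^{-c-\eta/2}).\tag{16}$$

Let $p_t=\widetilde Q(Y_t\ne0)$. Then $H(Y_t)\le p_t\ln(ed/p_t)\le p_t\ln(dt^2)+t^{-2}$, and so
$$I_n\le\sum_{t\le n}H(Y_t)\le2+\sum_{t\le n}p_t\ln(dt^2).\tag{17}$$
If $\gamma>0$, then (16) gives $\sum_{t\le n}p_t=\mathbb EV_n=O(n^{\gamma-\eta/2})$. Hence $I_n=O(n^\gamma)$.

Suppose that $\gamma=0$. It suffices to show that $\sum_{t>n}p_t=\mathbb E(V-V_n)$ decays polynomially, since (17) is then bounded. By (16), $\mathbb EV^{1+\eta/4}<\infty$. So by Hölder's inequality it suffices that $\widetilde Q(V>V_n)$ decays polynomially. Put $s=\lceil\sqrt n\rceil$. If $V>V_n$, one of three events occurs.

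- The path leaves a trap at time $s$ or later. This has probability at most $1/(s+1)$.
- We have $V>n^{1/8}$. This has probability $O(n^{-1/8})$ by (16).
- The path occupies no trap during $[s,n]$, and $V_n\le n^{1/8}$.

For the third event, condition on the counts $(v_0,z)$ at time $s$. Until a trap is reached, the indicators of nonzero answers follow the rule $g$. They can therefore be coupled with conditionally independent Bernoulli$(\xi)$ variables, where $\xi\sim\mathrm{Beta}(|z|+d/2,\ v_0+1/2)$. This law stochastically dominates $\mathrm{Beta}(1,s+1)$, so
$$\Pr(\xi\le n^{-3/4})\le(s+1)n^{-3/4}.$$
If $\xi>n^{-3/4}$, Chebyshev's inequality shows that $n-s$ trials produce at most $n^{1/8}$ successes with probability $O(n^{-1/4})$.

Thus $\widetilde Q(V>V_n)=O(n^{-1/8})$, and the score is bounded. The matching lower bound on the price is Theorem 3.1(a). ∎
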